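# UNDECIDABLE MINIMAX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sion's minimax theorem [11, Theorem 3.4] says that if $M$ and $N$ are compact convex sets, and $f(x,y)$ is quasi-concave and upper semi-continuous in $x\in M$ and quasi-convex and lower semi-continuous in $y\in N$, then

$$\sup_{x}\inf_{y}f(x,y)=\inf_{y}\sup_{x}f(x,y).$$

This number is the *value* of $f$. Later authors simplified the proof, as did H. Komiya [8], or replaced convexity by connectedness, as did G. H. Greco and C. D. Horvath [4].

For Lipschitz concave-convex functions on polytopes much more is known than the existence of the value. Whatever finitely many payoffs imply about the value, or about one another, can be read off from a finite system of inequalities (see §6). Such interpolation conditions were given for classes of convex functions by A. Taylor, J. Hendrickx and F. Glineur [14], and for concave-convex functions by V. Krivchenko, A. Gasnikov and D. Kovalev [9]. In one variable, quasi-concavity is no harder. For finite sets $P$ and $Q$, the inequality

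$$\min_P f\le \max_Q f \tag{1}$$

holds for all concave $f$, and likewise for all quasi-concave $f$, exactly when $Q$ meets the convex hull of $P$. The theorem of S. N. Afriat [1] is in the same spirit. Moreover, Sion's proof comes down to two finite sets whose sizes are bounded in terms of the dimension. One might therefore expect that his theorem, too, can be sharpened to a complete finite criterion.

We show that it cannot. There are fixed polytopes for which *no algorithm decides whether* (1) *holds for all quasi-concave-convex functions*, given rational $P,Q\subset M\times N$ (Theorem 5.5). This remains true if the functions are required to be semi-continuous in Sion's sense, continuous, or Lipschitz.

We then show that *the best lower bound on the value that follows from Sion's hypotheses and finitely many payoffs is not computable* (Theorem 5.6). We give a computable sequence of finite tables of payoffs on fixed polytopes, each consistent with those hypotheses. No algorithm separates the tables that allow the value $0$ from those that force the value to be at least $1$. In both theorems only two of the points vary. The dimensions are fixed but large, and we prove nothing about small dimensions.

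We know of no earlier lower bound for either problem. The encoding of Post's correspondence problem [10] by affine contractions is taken from S. Dube [3]; see also T. Jolivet and J. Kari [6], and [5] for a recent use in convex geometry. That a finite configuration can start an unending process of convex combinations in two variables is familiar from the work of R. J. Aumann and S. Hart [2] on bi-convexity. Here two things have to be added. One is a finite table that forces a self-affine set into a level set of $f$. The other is a supply of quasi-concave-convex functions large enough to show that the table forces nothing unwanted. Concave-convex functions cannot serve, since their theory is decidable. The functions we need are constructed in §3.

**2. Notation and definitions.**

2.1. A real function $f$ on a product of convex sets is *quasi-concave-convex* if all the sets $\{x:f(x,y)\ge c\}$ and $\{y:f(x,y)<c\}$ are convex. This is equivalent to the definition in [11]. Quasi-concavity is preserved by infima and by composition with nondecreasing functions.

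2.2. A quasi-concave-convex function is a *Sion function* if it is upper semi-continuous in $x$ and lower semi-continuous in $y$. It is *regular* if it is Lipschitz and has its values in $[0,1]$.

2.3. A *table* is a pair $(P,Q)$ of finite subsets of the product. A function *fits* the table if it equals $1$ on $P$ and $0$ on $Q$.

2.4. We fix disjoint recursively enumerable sets $K_0,K_1$ of natural numbers such that no recursive set contains $K_0$ and misses $K_1$. Such sets exist by S. C. Kleene [7].

2.5. Unit vectors are written $e_i$. The length of a word $w$ is $|w|$, and $t^+=\max(t,0)$.

**3. An extension theorem for quasi-concave-convex functions.** In this section we glue conditions given on certain faces of a polytope into a single regular function.

3.1. Let $I$ be a finite set of *nodes* and $J$ a finite set of *cells*. Each cell $j$ has a nonempty set $I_j\subset I$ of nodes. We assume that *two different cells have at most one node in common.*

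To a node $i$ belongs a segment

$$E_i(s)=(e_i,\epsilon_i s)\in\mathbb R^I\times\mathbb R,\qquad 0\le s\le1,$$

with a sign $\epsilon_i=\pm1$. For some nodes, called *point nodes*, only $s=0$ is allowed. Let $M$ be the convex hull of all the $E_i(s)$, and $M_j$ the hull of those with $i\in I_j$.

To a cell $j$ belongs a segment

$$G_j(t)=(e_j,\epsilon_jt)\in\mathcal Y=\mathbb R^J\times\mathbb R,\qquad -1\le t\le1,$$

with $\epsilon_j\in\{1,-1,0\}$.

For each cell let $\ell_j(x,t)$ be continuous on $M\times[-1,1]$, affine in $x$, and monotone in $t$, in a direction that may depend on $x$. For each node let

$$m_i(s,y)=A_i(y)+\theta_i(s)B_i(y).$$

Here $\theta_i$ is continuous and nondecreasing on $\mathbb R$, the functions $A_i,B_i$ are affine on $\mathcal Y$, and $B_i$ does not depend on the last coordinate.

3.2. THEOREM. *In the setting of* 3.1, *suppose that for $i\in I_j$*

$$\ell_j(E_i(s),t)\le0\quad\text{implies}\quad m_i(s,G_j(t))<0. \tag{2}$$

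*Then there is a regular function $f$ on $M\times\mathcal Y$ such that*

(a) $f(x,G_j(t))=0$ *if $x\in M_j$ and $\ell_j(x,t)\le0$;*

(b) $f(E_i(s),y)=1$ *if $m_i(s,y)\ge0$;*

(c) $f(E_i(s),y)=0$ *if $B_i\equiv0$ and $A_i(y)\le-1$.*

*Proof.* For $x=(\lambda,\zeta)\in M$ and $S\subset I$, put $s_i(x)=\epsilon_i\zeta\in[-1,1]$ and $d_S(x)=\sum_{l\notin S}\lambda_l$. Write $d_i$ for $d_{\{i\}}$. It vanishes in $M$ exactly on the segment of $i$. By (2) and compactness there is $0<\delta<1/2$ such that, for $i\in I_j$,

$$d_i(x)\le\delta,\quad \ell_j(x,t)\le\delta,\quad |s'-s_i(x)|\le\delta\quad\text{imply}\quad m_i(s',G_j(t))\le-\delta. \tag{3}$$

The function $B_i$ is constant on each $G_j$. Say that a cell containing $i$ has *type $+$ at $i$* if this constant is $\le0$, and *type $-$* otherwise. Let $S_i^\pm$ consist of $i$ and all nodes of the cells of type $\pm$ at $i$, and write $d_i^\pm$ for $d_{S_i^\pm}$. Since two cells share at most one node, $S_i^+\cap S_i^-=\{i\}$. Hence

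$$d_i^\pm\le d_i\le d_i^++d_i^-,\qquad d_i^\pm\le d_{I_j}\ \text{ if $j$ has type $\pm$ at $i$}. \tag{4}$$

Put

$$H=2e^{2/\delta},\qquad \eta=\frac{\delta}{2H(1+2H)},\qquad \pi_i^\pm=\frac H\delta\,(d_i+2Hd_i^\pm).$$

We define a family of *boxes* $(L,Y)$, in which $L$ is affine on $M$ and $Y\subset\mathcal Y$ is convex. A cell $j$ has one box for each $|t|\le1$:

$$L(x)=\frac{\ell_j(x,t)+C_1d_{I_j}(x)}{\delta},\qquad Y=\{G_j(t)\},$$

where $C_1=(1+\max_j\max|\ell_j|)/\eta$. A node $i$ has one box for each sign and each $|s'|\le2$:

$$L(x)=1+\pi_i^\pm(x)-C_2e^{\pm s'/\delta}\bigl(\pm(s_i(x)-s')\bigr),$$

$$Y=\{y:\ \pm B_i(y)\le0,\ m_i(s',y)\le-\delta\},$$

where $C_2=(2/\delta)e^{1+1/\delta}$. For given $x$, the term subtracted in $L(x)$ is greatest at $s'=s_i(x)\mp\delta$, where it equals $2e^{(1\pm s_i(x))/\delta}\in[2,H]$. We call this the *best* box of that sign.

Choose $C>0$ so that $C\delta$ is a Lipschitz constant for all the $m_i(s,\cdot)$ with $|s|\le1$. Taking the distance to the empty set to be infinite, define

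$$f(x,y)=\min\Bigl\{1,\ \inf_{(L,Y)}\max\bigl(L(x),\,C\operatorname{dist}(y,Y)\bigr)\Bigr\}.$$

This function is Lipschitz, has its values in $[0,1]$, and is quasi-concave in $x$.

Fix $x$ and $0<c\le1$. Call a box *active* if $L(x)<c$, and a node or cell active if one of its boxes is. Let $Z$ be the union of the sets $Y$ of the active boxes. Then $\{y:f(x,y)<c\}$ is the open $c/C$-neighborhood of $Z$, so it suffices to show that $Z$ is convex. The definitions give three facts.

(i) If the box of cell $j$ with parameter $t$ is active, then $\ell_j(x,t)<\delta$ and $d_{I_j}(x)<\eta$.

(ii) If a box of node $i$ with sign $\pm$ and parameter $s'$ is active, then so is the best box of that sign. Also $\pm(s_i(x)-s')>0$ and $\pi_i^\pm(x)<H$. The last inequality gives $d_i(x)<\delta$ and $(H/\delta)d_i^\pm(x)<1/2$.

(iii) If $\pi_i^\pm(x)\le1$, the best box of sign $\pm$ has $L(x)\le0$, and so is active.

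Suppose two cells are active. By (i), the weight of $\lambda$ outside their common nodes is less than $2\eta<1$. They therefore have a common node $i$, and $d_i(x)<2\eta$. Then $\pi_i^\pm(x)\le1$, so $i$ is active. Consequently, if no node is active, at most one cell is. In that case $Z$ is convex because $\ell_j$ is monotone in $t$.

Now suppose a node $i$ is active. Then $\lambda_i>1/2$, so no other node is active and every active cell contains $i$. Let $j$ be an active cell, say of type $+$ at $i$; the other type is symmetric. We claim that the best box of sign $+$ is active. If some box of sign $+$ is active, this is (ii). Otherwise a box of sign $-$ is active, and (4), (i) and (ii) give

$$\pi_i^+(x)\le\frac H\delta\bigl(d_i^-(x)+(1+2H)d_{I_j}(x)\bigr)<\frac12+\frac12 .$$

The claim follows from (iii). By (3), the set $Y$ of that best box contains $G_j(t)$ for every active parameter $t$. Thus $Z$ is the union of the active sets of the node $i$ alone.

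The sets of one sign are nested, since $\theta_i$ is monotone. An active set of sign $+$ and an active set of sign $-$ have parameters $s'<s_i(x)<s''$, so their union is

$$\{y:\ m_i(s',y)\le-\delta,\ \ m_i(s'',y)\le-\delta\}.$$

Any two points of $Z$ therefore lie in a convex subset of $Z$. Hence $Z$ is convex and $f$ is regular.

Statement (a) follows from the boxes of the cells. If $x=E_i(s)$, then $\pi_i^\pm(x)=0$, and (iii) gives (c). For this $x$ and $c=1$, the node $i$ is active and all its active sets lie in $\{y:m_i(s,y)\le-\delta\}$. A point with $m_i(s,y)\ge0$ is thus at distance at least $1/C$ from $Z$, which gives (b).

**4. Words and self-affine sets.** Our first lemma is the usual reduction to Post's problem (see [12]). We include the proof because infinite words must also be excluded.

4.1. LEMMA. *There are nonempty words $g(a),h(a)$, $a=1,\dots,k$, and a computable sequence of nonempty words $z_n$, all over one finite alphabet, with the following property. Extend $g,h$ to words $w$ over $\{1,\dots,k\}$ by concatenation. Then the equation*

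$$z_n\,g(w)=h(w) \tag{5}$$

*has a finite solution if $n\in K_0$, and has no finite or infinite solution if $n\in K_1$.*

*Proof.* Take a deterministic Turing machine that accepts the inputs in $K_0$ and halts without accepting on those in $K_1$. Write its configurations as words containing exactly one state symbol. Its steps are given by finitely many replacements $l\to r$, each side containing exactly one state symbol. We may arrange that accepting computations end in a one-symbol word $q_*$, a state occurring in no other configuration.

Let $\#$ be a new symbol. As pairs $(h(a),g(a))$ take the replacements $(l,r)$, the pairs $(c,c)$ for all symbols $c$ other than states (including $\#$), and $(q_*\#\#,\#)$. Let $z_n$ be the initial configuration followed by $\#$. An accepting computation, copied step by step and closed with the last pair, solves (5).

Let $n\in K_1$, and suppose $C\#g(w)=h(w)$ for a configuration $C$ of its computation. Since $C$ does not contain $q_*$, we have $w=w'aw''$ with $h(w')=C$ and $h(a)=g(a)=\#$. The word $w'$ uses exactly one replacement. So $C$ has the successor $C'=g(w')$, and $C'\#g(w'')=h(w'')$. A solution of (5) would thus make the computation endless.

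4.2. Identify the symbols of the alphabet with $1,\dots,D$, and put $b=10kD+1$. For a finite or infinite word $c_1c_2\cdots$ over this alphabet, put $[c_1c_2\cdots]=\sum c_lb^{-l}$. These numbers lie in $[0,1/(10k)]$, and different words give different numbers. Let $L$ be the greatest length of a word $g(a)$ or $h(a)$, and put

$$\beta=b^{-|z_n|},\qquad \Delta(w)=[z_ng(w)]-[h(w)].$$

A *register* is one of the twelve triples $\rho=(\omega,\nu,\sigma)$ with $\omega,\sigma=\pm1$ and $\nu\in\{1,2,3\}$. It has a weight $\mu_\rho$ and affine maps

$$\varphi_a(t)=\frac{\sigma a}{2k}+p_a+r_at,\qquad a=0,1,\dots,k.$$

Here $r_0=0$, and the other constants are as follows.

| $\nu$ | $p_a\ (a\ge1)$ | $r_a\ (a\ge1)$ | $p_0$ | $\mu_\rho$ |
|---|---|---|---|---|
| 1 | $\omega[g(a)]$ | $b^{-\lvert g(a)\rvert}$ | $0$ | $\beta/(2+4\beta)$ |
| 2 | $-\omega[h(a)]$ | $b^{-\lvert h(a)\rvert}$ | $0$ | $1/(2+4\beta)$ |
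| 3 | $0$ | $b^{-L}$ | $-1/b$ | $\beta/(2+4\beta)$ |

The maps do not depend on $n$. They are nondecreasing and send $[-1,1]$ into itself. Since $|p_a|+r_a\le1/(5k)$,

$$\varphi_a([-1,1])\ \text{ lies below }\ \varphi_{a'}([-1,1])\quad\text{if }\sigma a<\sigma a'. \tag{6}$$

Let $\iota_a(s)=(a+s)/(k+1)$ for $0\le a\le k$. An *address* is a word $u=w$ or $u=w0$, where $w$ is a finite, possibly empty, word over $\{1,\dots,k\}$. Put $\varphi_u=\varphi_{u_1}\circ\varphi_{u_2}\circ\cdots$, and define $\iota_u$ likewise.

Write $\sum_\omega$ for a sum over the six registers with given $\omega$. Then $\sum_\omega\mu_\rho=1$. With $\tau_\omega=-\omega[z_n]/(1+2\beta)$ we have

$$(1+2\beta)\Bigl(\sum\nolimits_\omega\mu_\rho\varphi^\rho_u(0)-\tau_\omega\Bigr)=\omega\Delta(w)-T(u), \tag{7}$$

where $T(w)=0$ and $T(w0)=\beta b^{-L|w|-1}$. Indeed, the terms containing $\sigma$ cancel when $\varphi_u^\rho(0)$ is averaged over $\sigma=\pm1$. What remains is $\omega[g(w)]$, $-\omega[h(w)]$, or $-T(u)/\beta$, according as $\nu=1,2,3$.

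Finally, for a given register let $s_0=0$ if $\sigma=1$ and $s_0=1$ if $\sigma=-1$. The *orbit* of the register is

$$O=\{(\iota_u(s_0),\varphi_u(-1)):u\text{ an address}\}\subset[0,1]\times[-1,1].$$

It is generated by the maps $(\iota_a,\varphi_a)$, $a\ge1$, from two *seeds*, the points given by the empty address and the address $0$.

4.3. LEMMA. *Fix a register, an address $u=w0$, and $\varepsilon>0$, and let $\xi=\iota_u(1/2)$. There is a homeomorphism $\psi$ of $\mathbb R$, with $\sigma\psi$ increasing, such that*

(a) $\psi(s)>t$ *for $(s,t)\in O$, and $\psi>-1$ on $[0,1]$;*

(b) $\varphi_a(\psi(\iota_a^{-1}s))<\psi(s)$ *for $0\le s\le1$ and $1\le a\le k$;*

(c) $\psi(\xi)<\varphi_u(-1)+\varepsilon$.

*Proof.* Take $0<\delta<\varepsilon$ with $4\delta$ less than the length of $\iota_u([0,1])$. For large $\Lambda$ put

$$\psi_0(s)=\sup_{(s',t')\in O}\Bigl(t'+\delta-\Lambda\bigl(\sigma(s'-s)-\delta\bigr)^+\Bigr).$$

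Then $\sigma\psi_0$ is continuous and nondecreasing. Since $(s_0,-1)\in O$, both parts of (a) hold for $\psi_0$ with margin $\delta$. Call $(s',t')$ *relevant at $s$* if $\sigma(s'-s)\le2\delta$. Each of the other points contributes at most $1+\delta-\Lambda\delta$.

If $(s',t')$ is relevant at $\iota_a^{-1}s$, then $\sigma(\iota_as'-s)\le\delta$. As $(\iota_as',\varphi_at')\in O$, we get

$$\psi_0(s)\ge\varphi_a(t')+\delta\ge\varphi_a(t'+\delta)+\delta/2 .$$

For large $\Lambda$ we also have $\varphi_a(1+\delta-\Lambda\delta)\le-1\le\psi_0(s)-\delta$. So (b) holds for $\psi_0$ with margin $\delta/2$.

Let the point $(s',t')$ with address $u'$ be relevant at $\xi$. We claim that $t'\le\varphi_u(-1)$. If $u'$ is an initial segment of $u$, this holds because $\varphi_{u'}$ is nondecreasing. Otherwise, since $u$ ends in $0$, there is a first place where $u'$ and $u$ have different letters $a'$ and $a$. If $\sigma a'>\sigma a$, then $\sigma(s'-\xi)$ is at least half the length of $\iota_u([0,1])$, contrary to relevance. So $\sigma a'<\sigma a$, and (6) proves the claim. Thus $\psi_0(\xi)\le\varphi_u(-1)+\delta$ for large $\Lambda$.

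Adding a small positive multiple of $\sigma s$ to $\psi_0(s)$ gives $\psi$.

**5. Tables for quasi-concave-convex functions.** We now construct the tables. Theorems 5.5 and 5.6 will follow from Lemmas 5.3 and 5.4.

5.1. Each register has its own nodes $i_1,i_2,i_3,i_{4a},i_5$ and cells $j_1,j_2,j_{3a},j_{4a},j_5,j_6$, where $1\le a\le k$. One further node $i_0$ is shared by all registers. They are joined by the arrows

$$i_1\to j_1\to i_2\to j_2\to i_3\to j_{3a}\to i_{4a}\to j_{4a}\to i_1,$$

$$i_3\to j_5\to i_5\to j_6\to i_0 .$$

The sign $\epsilon$ is $+1$ for $i_0,i_1,i_3,j_1,j_{3a},j_5$ and $-1$ for the others. Thus successive nodes have opposite signs, and so do successive cells.

There are also four point nodes $v_+,v_-,v_0,v_*$, which we identify with the corresponding vertices of $M$. The nodes of a cell are its two neighbors in the diagram, together with $v_\omega$ in the case of $j_5$. A last cell $j_0$ has the nodes $v_+,v_0$ and the sign $0$, so its segment is a single point $y_0$. No two cells share two nodes.

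This determines $M$ and $\mathcal Y$ as in 3.1. Fix a full-dimensional rational simplex $\Sigma\subset\mathcal Y$ with barycenter $0$ and with $y_0$ as a vertex. Let $N_0$ be a cube $\{\|y\|_\infty\le R\}$ containing $\Sigma$, where $R\ge1$ is an integer.

The cycles in the diagram will generate the orbits. The node $i_0$ will select one address for all registers, and $v_\pm$ will test that address.

5.2. Attach to the cell $j_{4a}$ the map $\iota=\iota_a$, and to the node $i_{4a}$ the map $\varphi=\varphi_a$. For all other cells and nodes let $\iota$ and $\varphi$ be the identity. Write $\alpha$ and $r$ for the slopes of $\iota$ and $\varphi$. The table $(P_n,Q)$ in $M\times N_0$ consists of the following points, for all registers.

(T1) For each cell $j$, $Q$ contains $(x_j,G_j(\pm1))$. For a path $i\to j\to i'$ with $j\ne j_5$ we put

$$x_j=\frac{\alpha E_i(s)+E_{i'}(\iota s)}{1+\alpha}.$$

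We also put $x_{j_5}=\frac13(E_{i_3}(s)+E_{i_5}(s)+v_\omega)$ and $x_{j_0}=\frac12(v_++v_0)$. Because the signs alternate, these points do not depend on $s$.

(T2) For each path $j\to i\to j'$, $P_n$ contains $(E_i(0),q)$ and $(E_i(1),q)$, where

$$q=\frac{rG_j(t)+G_{j'}(\varphi t)}{1+r}.$$

This point does not depend on $t$.

(T3) $P_n$ contains $(E_{i_1}(s),G_{j_1}(t))$ for both seeds $(s,t)$.

(T4) Let $Y_\pm$ be the set of endpoints of the segments $G_{j_6}$ of the registers with $\sigma=\pm1$. For all $y\in Y_+$ and $y'\in Y_-$, $P_n$ contains $(E_{i_0}(0),y)$, $(E_{i_0}(1),y')$, and $(E_{i_0}(s),\frac12(y+y'))$ for $s=0,1$.

(T5) $Q$ contains $(v_\omega,G_{j_5}(-1))$. With $q_\omega=\sum_\omega\mu_\rho G_{j_5^\rho}(\tau_\omega)$, $P_n$ contains $(v_-,q_-)$ and $(v_+,\frac12(q_++y_0))$.

All these points are rational and computable from $n$. Only the last two depend on $n$.

5.3. LEMMA. *Let $n\in K_1$, and let $f$ be quasi-concave-convex on $M\times N_0$, with $f\ge c$ on $P_n$ and $f<c$ on $Q$. Then $f(v_0,y_0)<c$.*

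*Proof.* Call a point *high* if $f\ge c$ there, and *low* otherwise. Abbreviate $(E_i(s),G_j(t))$ to $(i,j;s,t)$. By (T1) and (T2), all the points $(x_j,G_j(t))$ are low and all the points $(E_i(s),q)$ are high. This gives three rules.

(R1) For $i\to j\to i'$ with $j\ne j_5$, the points $(i,j;s,t)$ and $(i',j;\iota s,t)$ are not both high.

(R2) For $j\to i\to j'$, the points $(i,j;s,t)$ and $(i,j';s,\varphi t)$ are not both low.

(R3) The points $(i_3,j_5;s,t)$, $(i_5,j_5;s,t)$ and $(v_\omega,G_{j_5}(t))$ are not all high.

Apply (R1) and (R2) alternately around a cycle. If $(i_1,j_1;s,t)$ is high, we find that $(i_1,j_1;\iota_as,\varphi_at)$ is high. Leaving the cycle at $i_3$, we find that $(i_3,j_5;s,t)$ is high. By (T3), it follows that $(i_3,j_5;s,t)$ is high for every $(s,t)\in O$.

Let $U_\pm$ be the set of $s$ such that $(E_{i_0}(s),y)$ is high for all $y\in Y_\pm$. By (T4), we have $0\in U_+$, $1\in U_-$, and $U_+\cup U_-=[0,1]$. Call an address $u$ *good* if $\iota_u(0)\in U_+$ and $\iota_u(1)\in U_-$. The empty address is good. If $w$ is good and does not end in $0$, take the greatest $a\in\{0,\dots,k\}$ with $\iota_{wa}(0)\in U_+$; then $wa$ is good. Hence either some address $w0$ is good, or all initial segments of some infinite word over $\{1,\dots,k\}$ are good.

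Let $u$ be good, and consider any register. Then $s=\iota_u(s_0)\in U_\sigma$. By (R1), the point $(i_5,j_6;s,t)$ is low for $t=\pm1$, hence for all $t$. By (R2), $(i_5,j_5;s,t)$ is high for all $t$. By (R3), $(v_\omega,G_{j_5}(t))$ is low for $t=\varphi_u(-1)$. By (T5), it is then low for $-1\le t\le\varphi_u(-1)$.

Suppose now that $(v_0,y_0)$ is high. Then $(v_+,y_0)$ is low by (T1), so both points $(v_\omega,q_\omega)$ are high by (T5). Thus $q_\omega$ is not a convex combination of the points $G_{j_5}(t)$ just found. Since $\tau_\omega\ge-1$, this means that

$$\sum\nolimits_\omega\mu_\rho\varphi_u^\rho(-1)<\tau_\omega\qquad(\omega=\pm1)$$

for every good $u$.

If $u=w0$, then $\varphi_u$ is constant, and (7) gives $|\Delta(w)|<\beta b^{-L|w|-1}$. But $\Delta(w)$ is an integer multiple of $\beta b^{-L|w|}$. So $\Delta(w)=0$, and $w$ solves (5).

If $u=w$, the slope of $\varphi_u$ is at most $2^{-|w|}$, and (7) gives $|\Delta(w)|<3\cdot2^{-|w|}$. An infinite word whose initial segments are all good therefore solves (5). Both cases contradict 4.1.

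5.4. LEMMA. *For every $n$ there is a regular function $f$ on $M\times N_0$ that fits $(P_n,Q)$ and has $f(v_*,\cdot)=1$. It can be chosen to satisfy either one of the following:*

(a) $f(v_0,\cdot)=0$;

(b) *provided that $n\in K_0$: for a prescribed affine function $A$, $f(v_0,y)=1$ where $A(y)\ge0$, and $f(v_0,y)=0$ where $A(y)\le-1$.*

*Proof.* In case (a) let $w$ be empty, so that $\Delta(w)>0$. In case (b) let $w$ be a finite solution of (5), so that $\Delta(w)=0$. Put $u=w0$ and $\varepsilon=T(u)/(2+4\beta)$. For each register take $\xi$ and $\psi$ from 4.3; the number $\xi$ is the same for all of them. Let $\gamma>0$ be small.

We define $\ell_j$ and $m_i$ by prescribing them on segments and points. For each function, the prescribed slopes with respect to the last coordinate will agree, because the signs alternate. The prescription therefore extends to a linear function of $x$ or $y$, in which we give the coefficient $0$ to every coordinate not involved. All the resulting functions have the form required in 3.1, with $\theta_i=\sigma\chi$ or $\theta_i(s)=s$.

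*The cycles.* Assign a homeomorphism $\chi$ to the following nodes and cells.

| $i_1$ | $j_1$ | $i_2$ | $j_2$ | $i_3$ | $j_{3a},\,j_5$ | $i_{4a}$ | $j_{4a}$ |
|---|---|---|---|---|---|---|---|
| $\psi$ | $\psi+\gamma$ | $\psi+2\gamma$ | $\psi+3\gamma$ | $\psi+4\gamma$ | $\psi+5\gamma$ | $\psi+6\gamma$ | $\varphi_a\circ(\psi+7\gamma)$ |

For a cell $j$ on a cycle, with $i\to j\to i'$, put

$$\ell_j(E_i(s),t)=\sigma(s-\chi^{-1}t),\qquad \ell_j(E_{i'}(s),t)=\sigma(\iota\chi^{-1}t-s).$$

These are $\le0$ exactly when $t\ge\chi(s)$ and $t\le\chi(\iota^{-1}s)$, respectively. For a node $i$ on a cycle, and all paths $j\to i\to j'$, put

$$m_i(s,G_j(t))=t-\chi(s),\qquad m_i(s,G_{j'}(t))=\varphi(\chi(s))-t.$$

At the arrow $j_{4a}\to i_1$, condition (2) follows from

$$\varphi_a\bigl(\psi(\iota_a^{-1}s)+7\gamma\bigr)<\psi(s)\qquad(0\le s\le1),$$

which holds for small $\gamma$ by 4.3(b). At the other arrows of the cycles, (2) holds because the multiples of $\gamma$ increase.

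*The path to $i_0$.* With $\chi=\psi+5\gamma$ and $\kappa(s)=\sigma(s-\xi)$, put

$$\begin{aligned}
\ell_{j_5}(E_{i_3}(s),t)&=\sigma(s-\chi^{-1}t), & \ell_{j_5}(E_{i_5}(s),t)&=3\gamma-\kappa(s),\\
m_{i_5}(s,G_{j_5}(t))&=2\gamma-\kappa(s), & m_{i_5}(s,G_{j_6}(t))&=\kappa(s)-2\gamma,\\
\ell_{j_6}(E_{i_5}(s),t)&=\kappa(s)-\gamma, & \ell_{j_6}(E_{i_0}(s),t)&=\gamma-\kappa(s),\\
m_{i_0}(s,G_{j_6}(t))&=-\kappa(s).
\end{aligned}$$

Condition (2) holds at the four arrows of this path, each time with margin $\gamma$.

*The point nodes.* Here we omit the argument $s$, and $B_i=0$. Put

$$\ell_{j_5}(v_\omega,t)=\kappa(\chi^{-1}t)-3\gamma,\qquad m_{v_\omega}(G_{j_5}(t))=t-\varphi_u(-1)-\varepsilon .$$

The first is $\le0$ exactly when $t\le\chi(\xi+3\sigma\gamma)$. For small $\gamma$, this bound lies strictly between $-1$ and $\varphi_u(-1)+\varepsilon$, by 4.3(a) and (c). So (2) holds here, and $\ell_{j_5}(v_\omega,-1)\le0$. By (7),

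$$m_{v_\omega}(q_\omega)=\varepsilon-\frac{\omega\Delta(w)}{1+2\beta}.$$

In particular $m_{v_-}(q_-)>0$. Put $m_{v_+}(y_0)=-m_{v_+}(q_+)$ and $m_{v_*}\equiv0$.

In case (a), let $\ell_{j_0}$ be $1$ at $v_+$ and $-1$ at $v_0$, and let $m_{v_0}\equiv-1$. In case (b), let $\ell_{j_0}$ be $-1$ at $v_+$ and $1$ at $v_0$, and let $m_{v_0}=A$; in this case $m_{v_+}(y_0)=-\varepsilon<0$. Condition (2) holds for $j_0$ in both cases.

Take $f$ from 3.2. Substitution gives $\ell_j(x_j,t)=0$ in (T1) and $m_i(s,q)=0$ in (T2). At the points (T3), $m_{i_1}>0$ by 4.3(a). At the points (T4), $m_{i_0}$ equals $\xi$, $1-\xi$, or $0$. The points (T5) were treated above. So $f$ fits the table by 3.2(a) and (b). Its values at $v_*$ and $v_0$ follow from 3.2(b) and (c).

5.5. THEOREM. *Let $P_n'=P_n\cup\{(v_0,y_0)\}$. If $n\in K_0$, some regular function on $M\times N_0$ fits $(P_n',Q)$. If $n\in K_1$, every quasi-concave-convex function on $M\times N_0$ satisfies*

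$$\min_{P_n'}f\le\max_Qf .$$

*Hence, for any class of quasi-concave-convex functions on $M\times N_0$ that contains the regular ones, it is undecidable whether this inequality holds throughout the class. It is also undecidable whether some member of the class fits $(P_n',Q)$.*

*Proof.* For $n\in K_0$, use 5.4(b) with $A=0$. For $n\in K_1$, a function violating the inequality would contradict 5.3 with $c=\min_{P_n'}f$. An algorithm for either problem would separate $K_0$ from $K_1$.

5.6. THEOREM. *There are rational polytopes $M,N$ and a computable sequence of rational tables $\mathcal T_n$ in $M\times N$, in which only two points depend on $n$, such that:*

(a) *every $\mathcal T_n$ is fitted by a regular function;*

(b) *if $n\in K_0$, then $\mathcal T_n$ is fitted by a regular function of value $0$;*

(c) *if $n\in K_1$, then every Sion function that fits $\mathcal T_n$ has value at least $1$.*

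*Proof.* Keep $M$. Let $N\subset\mathcal Y\times\mathbb R$ be the pyramid with apex $o=(0,1)$ and base $N_0\times\{0\}$, which we identify with $N_0$. Choose rationals $3/4<t_1<t_2<t_3<1$ with

$$2(1-t_1)N_0\subset\Sigma,\qquad t_3-t_2\le(1-t_3)(t_2-t_1).$$

This is done by taking $t_1$ near $1$, then any $t_3$, and then $t_2$ near $t_3$. Let $S$ be the section of $N$ at height $t_3$.

To form $\mathcal T_n$, add to $P_n$ the points $(v_0,(0,\frac12))$ and $(v_*,(0,t_2))$. Add to $Q$ the points $(v_0,y)$ for the vertices $y\ne y_0$ of $\Sigma$, and the points $(v_*,p)$ for the vertices $p$ of $S$.

(c) Let $f$ fit $\mathcal T_n$. By 5.3, $f(v_0,y_0)<1$, so $f(v_0,\cdot)<1$ on $\Sigma$. Also $f(v_*,\cdot)<1$ on $S$. Let $p=(y,t)\in N$.

If $t\ge t_1$, the ray from $p$ through $(0,\frac12)$ meets the base at $-y/(2t-1)\in\Sigma$. Quasi-convexity then forces $f(v_0,p)\ge1$. If $t\le t_1$, the ray from $p$ through $(0,t_2)$ meets $S$, at the point with first coordinate $-y(t_3-t_2)/(t_2-t)$. This forces $f(v_*,p)\ge1$. Hence $\inf\sup f\ge1$, and Sion's theorem gives (c).

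(a) Take $f$ from 5.4. If $n\notin K_0$, use case (a). If $n\in K_0$, use case (b), with $A(0)=0$ and $A=-1$ at the vertices of $\Sigma$ other than $y_0$. Let $d(x)=1-\lambda_{v_*}$ for $x=(\lambda,\zeta)$. Since $f$ is Lipschitz and $f(v_*,\cdot)=1$, we can choose $\Lambda\ge\max(2,1/(t_3-t_2))$ so that $\Lambda d(x)<1$ implies $f(x,\cdot)\ge\frac12$. Put

$$F(x,(y,t))=\min\bigl\{1,\ \max(2f(x,y),\Lambda t),\ \Lambda\max(d(x),t_3-t)\bigr\}.$$

This function is quasi-concave in $x$. For each $x$, one of the last two terms is at least $1$ on all of $N$ and may be omitted, so $F$ is quasi-convex on $N$. Thus $F$ is regular. Every point of the table has $x=v_*$ or $d(x)=1$, and substitution shows that $F$ fits $\mathcal T_n$.

(b) Let $n\in K_0$, and for large $\Lambda'$ put

$$F_0(x,p)=\min\Bigl\{1,\ \Lambda'|p-o|,\ \inf_{p'\in N}\max\bigl(2F(x,p'),\ \Lambda'\operatorname{dist}(p,[p',o])\bigr)\Bigr\}.$$

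This function is Lipschitz and quasi-concave in $x$. For $0<c\le1$, the set $\{p:F_0(x,p)<c\}$ is the open $c/\Lambda'$-neighborhood, in $N$, of the convex hull of $o$ and $\{p':2F(x,p')<c\}$. So $F_0$ is regular. It vanishes wherever $F$ does, and its value is $0$ because $F_0(\cdot,o)=0$.

Let $(x,p)$ be a point at which the table prescribes $1$. We claim that $F(x,p')=1$ whenever $p'\in N$ and $p\in[p',o]$. If $p$ is in the base, then $p'=p$. For the two added points, $p'$ lies on the axis at or below $p$, and the claim follows from $f(v_0,0)=1$ and $\Lambda(t_3-t_2)\ge1$, respectively. By compactness, $\operatorname{dist}(p,[p',o])$ is bounded away from $0$ on $\{p':F(x,p')\le\frac12\}$. So $F_0(x,p)=1$ for large $\Lambda'$, and $F_0$ fits $\mathcal T_n$.

5.7. COROLLARY. *Suppose an algorithm assigns to every $\mathcal T_n$ a rational lower bound for the values of the regular functions that fit it. Then for infinitely many $n$ the bound is at most $0$, although every Sion function that fits $\mathcal T_n$ has value at least $1$.*

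*Proof.* The set of $n$ for which the bound is at most $0$ is recursive and contains $K_0$. If it met $K_1$ in only finitely many points, deleting them would contradict 2.4.

5.8. REMARK. When (1) holds for all quasi-concave-convex functions, it always has a finite proof. Indeed, (1) fails for some such function exactly when a quasi-concave-convex function with values in $\{0,1\}$ fits $(P,Q)$. Each of the conditions on that function involves at most three points. By Tychonoff's theorem, if the conditions are inconsistent, they are already inconsistent on a finite subset of the product.

For rational polytopes and tables, the existence of such a subset with a given number of points is decidable, by A. Tarski's theorem that the first-order theory of the real field is decidable [13]. It follows from 5.5 that *the number of points needed to prove a true inequality $\min_{P_n'}f\le\max_Qf$ is bounded by no computable function of $n$*, although the dimension is fixed and the table has a bounded number of points.

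**6. Tables for concave-convex functions.** For comparison, we show that both problems are decidable for Lipschitz concave-convex functions. The interpolation conditions in 6.1 are known (see [9]), and the statement about the value is an immediate supplement.

6.1. THEOREM. *Let $M,N$ be polytopes, and let finitely many points $(x_l,y_l)\in M\times N$ and numbers $c_l$ be given. There is a Lipschitz concave-convex $f$ with $f(x_l,y_l)=c_l$ if and only if there are vectors $p_l,q_l$ with*

$$c_l+q_l\cdot(y_m-y_l)\le c_m+p_m\cdot(x_l-x_m)\qquad\text{for all }l,m.$$

*There is such an $f$ of value at most $c$ if and only if the vectors can be chosen so that, in addition, some $y^*\in N$ satisfies $c_l+q_l\cdot(y^*-y_l)\le c$ for all $l$.*

*Proof.* Given $f$, let $p_l$ be a supergradient in $x$ and $q_l$ a subgradient in $y$ at $(x_l,y_l)$, and let $y^*$ minimize $\max_xf(x,\cdot)$. Then $f(x_l,y_m)$ lies between the two sides of the first inequality, and $f(x_l,y^*)$ between those of the second.

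Conversely, with $K=\max|p_m|$ and $\lambda$ ranging over probability vectors, put

$$f(x,y)=\max_\lambda\Bigl(\sum_l\lambda_l\bigl(c_l+q_l\cdot(y-y_l)\bigr)-K\Bigl|x-\sum_l\lambda_lx_l\Bigr|\Bigr).$$

This function is Lipschitz and concave-convex. The choice $\lambda=e_m$ gives $f(x_m,y_m)\ge c_m$, and the first inequalities give the reverse. The second inequalities give $f(\cdot,y^*)\le c$.

6.2. COROLLARY. *For infinitely many $n$, the inequality $\min_{P_n'}f\le\max_Qf$ holds for every Lipschitz concave-convex function on $M\times N_0$, but fails for a Lipschitz quasi-concave-convex one.*

*Proof.* By 6.1 and Tarski's theorem, the set of $n$ for which some Lipschitz concave-convex function violates the inequality is recursive. It misses $K_1$ by 5.5, so it omits infinitely many elements of $K_0$. For these $n$, 5.5 supplies a regular function that violates the inequality.
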